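# Exact constrained min-max predictive control: NP-hardness in the horizon for one stable plant with computable real data

Claude

*Autonomous unpublished manuscript*

***Abstract*— We construct one stable linear plant, with fixed weights, polytopic constraints and stabilizing terminal conditions, for which open-loop min-max predictive control is NP-hard. The only inputs are the state and the horizon N. For every fixed 0 < γ ≤ 1, it is NP-hard to compute the optimal cost or the first control move within 2^(−N^γ). For the same plant, with no complexity assumption, every exact convex quadratic or semidefinite programming reformulation of the worst-case cost has size 2^(N^Ω(1)). All data are rational except the disturbance matrix, whose entries are polynomial-time computable reals. NP-hardness also holds with rational data if that matrix is part of the input. Key words: Predictive control of linear systems, Robust control, Computational complexity, min-max.**

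## I. Introduction

Min-max predictive control chooses the input sequence with the smallest worst-case cost [4]. For a quadratic cost and box-bounded disturbances, the worst case lies at one of exponentially many vertices. Known remedies include vertex rejection [2], quadratic programming reformulations [16] and semidefinite relaxations [12]. Alamo, Muñoz de la Peña, Limon and Camacho [1] obtain a polynomial-time controller by changing the cost.

This raises the question of whether the change is necessary. The usual justification is that maximizing a convex quadratic function over a box is NP-hard. That argument lets the Hessian vary freely with the instance, as do hardness results for prescribed sparsity patterns [7]. Likewise, the recent undecidability theorem for MPC stability [13] lets the plant and its dimension vary. A designer, however, has one plant. The Hessian is then determined by the horizon, its off-diagonal blocks have bounded rank, and its entries decay exponentially away from the diagonal. As observed in [1], it is close to a band matrix, for which the problem is easy.

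We prove that this structure does not make the exact problem tractable. For one plant satisfying all the stability hypotheses of [1], the worst-case disturbances can form the vertices of a correlation polytope on $N^{\Omega(1)}$ variables. This gives NP-hardness of the controller at high accuracy, and unconditional size bounds for exact convex reformulations. To our knowledge, neither was known for a fixed plant under these hypotheses. The plant is large and artificial, and its disturbance matrix has computable real entries.

The main difficulty is to carry many bits along the horizon when nearby couplings overwhelm distant ones. We use a hierarchy of copying devices. The outside influence of each device is cancelled exactly by a small correction spread uniformly over its variables. The corrections of all levels therefore add up to a bounded number of plant coefficients. Hardness for a fixed translation-invariant interaction is a familiar theme in Hamiltonian complexity [9], as is storing information in the digits of a coupling constant [6].

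Section II states the control problem and Section III recalls the correlation polytope. Section IV builds the hierarchy and Section V the plant. The main theorems are in Section VI, followed by conclusions. The remaining proofs are in the appendix.

## II. Min-max MPC with bounded uncertainties

We use the formulation of [1], with equal control and prediction horizons. The system is

$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad \|w_t\|_\infty\le\varepsilon,$$

with $u_t=Kx_t+v_t$ and $A_K=A+BK$. For $x_0=x$, the cost and the max function are

$$V_N(x,\mathbf v,\mathbf w)=\sum_{t=0}^{N-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_N^\top Px_N,\qquad V_N^*(x,\mathbf v)=\max_{\mathbf w}V_N(x,\mathbf v,\mathbf w).$$

A sequence $\mathbf v$ is feasible if, for every $\mathbf w$, it gives $x_t\in X$ and $u_t\in U$ for $t<N$, and $x_N\in\Omega\subseteq X$. The minimum of $V_N^*$ over feasible sequences is $J_N^*(x)$. The control move is $K_{MPC}(x)=Kx+v_0^*$. The stabilizing conditions [1], [14] are:

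- **C1**: $A_Kx+Dw\in\Omega$ for all $x\in\Omega$ and $\|w\|_\infty\le\varepsilon$.
- **C2**: $K\Omega\subseteq U$.
- **C3**: $P-A_K^\top PA_K>Q+K^\top RK$.

The modified max functions of [1] satisfy

- **C4**: $V_N^*\le\tilde V_N^*\le V_N^*+\sigma\varepsilon^2$.

Throughout, $N$ is written in unary and rational vectors in binary. A real number is polynomial-time computable if it can be approximated within $2^{-r}$ in time polynomial in $r$.

## III. The correlation polytope

For $\xi\in\{0,1\}^n$, write $\hat\xi=(\xi_i\xi_{i'})_{i\le i'}$. The convex hull of these vectors is the full-dimensional polytope $\mathrm{COR}_n$. We use three known facts.

1) Deciding whether a rational point belongs to $\mathrm{COR}_n$ is NP-complete [17]; see also [5, Corollary 2.9].
2) A polyhedron that maps affinely onto $\mathrm{COR}_n$ needs $2^{\Omega(n)}$ inequalities [8], [10].
3) An affine section of a positive semidefinite cone that maps affinely onto $\mathrm{COR}_n$ needs matrices of order $2^{\Omega(n^{2/13})}$ [11].

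Normalize each facet inequality $h^\top p\le h_0$ by $\|h\|_1=1$. Let $\operatorname{slack}(p)$ be the minimum of $h_0-h^\top p$ over the facets.

*Lemma 1:* It is NP-hard to distinguish $\operatorname{slack}(p)\ge2^{-5n^3}$ from $\operatorname{slack}(p)\le-2^{-5n^3}$. This holds even if the entries of $p$ are multiples of $2^{-4n^3}$ in $[0,1)$ and $n=2^L$, where $L$ is a power of two exceeding any prescribed constant.

*Proof:* Take a membership instance with entries in $[0,1]$ and common denominator $d$. Let $t=d/2^r$, with $r$ the least integer for which $t<1$. Add a variable with index $0$ and set

$$p'_{00}=t,\qquad p'_{0i}=tp_{ii},\qquad p'_{ii'}=tp_{ii'}.$$

A distribution with moments $p'$ has $\xi_i\le\xi_0$ almost surely, so conditioning on $\xi_0=1$ gives moments $p$. The converse follows by mixing with the zero vector. Thus membership is preserved. Add identically zero variables until $n\ge\max(r,4)$ has the required form.

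By Cramer's rule, each facet has an integer inequality whose normal has 1-norm at most $d'\cdot d'!\le2^{n^3}$, where $d'=n(n+1)/2$. At a point whose entries are multiples of $2^{-n}$, every nonzero facet slack therefore has modulus at least $2^{-2n^3}$. The barycenter $\bar p$ of the vertices is interior and has entries $1/2$ and $1/4$, so its facet slacks lie in $[2^{-2n^3},1]$. The point $(1-2^{-3n^3})p'+2^{-3n^3}\bar p$ is the required instance. ■

## IV. Copying bits through exponentially decaying couplings

Fix $L\ge2$ and put

$$n=2^L,\qquad G_\ell=\Lambda^{2L+\ell}\quad(0\le\ell\le L),\qquad H=G_L .$$

Constants in $O(\cdot)$ are absolute. The integer $\Lambda\ge10^4$ is fixed once, large enough in terms of those constants. In particular, $H$ is polynomial in $n$. For a polynomial $g$, we write $\|g\|$ for the sum of the moduli of its coefficients.

### A. Layout

Let $\beta_1<\dots<\beta_{32}$ be the elements of

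$$\{49i:0\le i\le17\}\ \cup\ \{60+d,\ 60+101d:1\le d\le7\}.$$

Consecutive gaps are at most $49$, and the first and last gaps equal $49$. The only pairs congruent modulo $100$ are $\{60+d,60+101d\}$. Set $\varsigma_j=1$ if $\beta_j$ is one of the seven numbers $60+101d$, and $\varsigma_j=-1$ otherwise. Define

$$W_0=0,\qquad W_\ell=200G_\ell\ \ (\ell\ge1),\qquad \delta_\ell(j)=\beta_jG_\ell+\varsigma_jW_{\ell-1}.$$

A *site* is an address $k=(s_1,j_1,\dots,s_L,j_L)$, with $s_i\in\{\pm1,\pm3\}$ and $j_i\in\{1,\dots,32\}$. It has a bit $\omega_k$ and a position

$$\tau_k=\sum_{i=1}^L\big(50s_iG_i+\delta_i(j_i)\big).\tag{1}$$

There are $n^7\le2^{G_0}$ sites, and $|\tau_k|\le1200H$. We group them as follows.

- An *$\ell$-block* is obtained by fixing $(s_i,j_i)$ for all $i>\ell$. Its *origin* is the part of (1) with $i>\ell$.
- Its *side* is $\varsigma=\varsigma_{j_{\ell+1}}$, or $1$ when $\ell=L$. Its *center* is its origin minus $\varsigma W_\ell$.
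- An *$\ell$-cell* is the union of the $\ell$-blocks with a given center.
- Within an $\ell$-block, the 32 blocks of level $\ell-1$ with a given $s_\ell$ form a *chain*.

Inside an $\ell$-block of side $\varsigma$, the center of the sub-block $(s,j)$ is displaced from the center of the block by

$$\big(50(4\varsigma+s)+\beta_j\big)G_\ell .\tag{2}$$

This is a multiple of $G_\ell$ of modulus at most $1200G_\ell$. The numbers $4\varsigma+s$ run over the odd integers from $-7$ to $7$. Downward induction on $\ell$, using the congruences among the $\beta_j$, gives:

- Each cell consists of one block, or of two blocks with opposite sides.
- Each $(\ell-1)$-cell lies in one $\ell$-cell.
- Centers of distinct $(\ell-1)$-cells differ by at least $G_\ell$. Their sites lie within $O(G_{\ell-1})$ of the centers.
- Any two distinct chains of an $\ell$-cell have blocks in a common $(\ell-1)$-cell.

For the last statement, the two chains are shifted by $100dG_\ell$ for some $1\le d\le7$. The pair $\{60+d,60+101d\}$ compensates for this shift. Note also that a $0$-cell is exactly the set of sites at one position.

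The sites of an $\ell$-block with given $(|s_1|,\dots,|s_\ell|)$ form an *$\ell$-class*. A configuration $\omega$ is *$\ell$-valid* if it is constant on every $\ell$-class. All configurations are $0$-valid, and the $L$-valid ones correspond to vectors $\xi\in\{0,1\}^n$.

A polynomial is *local* if it is a linear combination of bits and of products of two bits in the same $0$-cell.

*Lemma 2:* Let $g$ be a quadratic form, each monomial of which involves a single $\ell$-cell. There is a local polynomial $[g]_\ell$ with $\|[g]_\ell\|\le\|g\|$ that agrees with $g$ on $\ell$-valid configurations.

*Proof:* It suffices to show that any two distinct $\ell$-classes in an $\ell$-cell meet a common $0$-cell. Each monomial can then be replaced by a local one.

This is clear for $\ell=0$. For $\ell\ge1$, each $\ell$-class meets two chains, and contains an $(\ell-1)$-class in every block of those chains. Choose distinct chains for the two classes. These chains have blocks in a common $(\ell-1)$-cell, where the induction hypothesis applies. ■

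### B. Couplings

For $c=1,\dots,31$, define the indicators

$$e_c^\ell(k)=\mathbf 1[\,j_1=\dots=j_{\ell-1}=c+1,\ j_\ell=c\,],$$
$$r_c^\ell(k)=\mathbf 1[\,j_1=\dots=j_{\ell-1}=c,\ j_\ell=c+1\,].$$

For given $c$ and $k$, each is nonzero for at most one $\ell$.

Let $\pi^\pm$ be the product distribution on $(j_1,\dots,j_L)$ in which $j_i=j$ has probability proportional to $2^{\pm\delta_i(j)}$. Let $\mu_c^\ell$ be the $\pi^+$-mean of $e_c^\ell$, and $\nu_c^\ell$ the $\pi^-$-mean of $r_c^\ell$. Because the first and last gaps are $49$,

$$0\le\mu_c^\ell,\ \nu_c^\ell\le2^{-49G_\ell+2W_{\ell-1}}.\tag{3}$$

Define vectors $e(k),r(k)\in[-1,1]^{31}$ and their interaction by

$$e_c(k)=\sum_{\ell=1}^L\big(e_c^\ell(k)-\mu_c^\ell\big),\qquad r_c(k)=\sum_{\ell=1}^L\big(r_c^\ell(k)-\nu_c^\ell\big),$$

$$I(\omega)=\sum_{\tau_k<\tau_{k'}}2^{\tau_k-\tau_{k'}}\,e(k)^\top r(k')\,\omega_k\omega_{k'}.$$

Each of $e(k)$ and $r(k)$ is a zero-one vector minus a vector that does not depend on the site. This is what will allow a time-invariant plant to produce $I$.

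*Lemma 3:* There is a local polynomial $F$ with $\|F\|\le1$ such that $I+F=0$ on $L$-valid configurations and $I+F\le-2^{-50H}$ on all others. It can be computed in time polynomial in $n$.

*Proof:* Write $I=\sum_{\ell=1}^LI_\ell$, where $I_\ell$ contains the pairs in the same $\ell$-cell but in different $(\ell-1)$-cells. Fix $\ell$. For an $(\ell-1)$-block $\mathcal B$, define

$$Y_{\mathcal B}=\sum_{k\in\mathcal B:\ j_1=\dots=j_{\ell-1}=1}\omega_k\,2^{50\sum_{i<\ell}s_iG_i}.$$

The exponents are distinct integers of modulus $O(G_{\ell-1})$. Suppose that $\omega$ is $(\ell-1)$-valid. Then $Y_{\mathcal B}$ determines all bits of $\mathcal B$, and distinct values differ by at least $2^{-O(G_{\ell-1})}$.

*(1) Cancellation of lower levels.* Let $o$ be the origin of $\mathcal B$, and put $Z^\pm=\prod_{i<\ell}\sum_j2^{\pm\delta_i(j)}$. The bits of $\mathcal B$ do not depend on $j_1,\dots,j_{\ell-1}$ or on the signs of $s_1,\dots,s_{\ell-1}$. Hence

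$$\sum_{k\in\mathcal B}\omega_k2^{\tau_k-o}e(k)=Y_{\mathcal B}Z^+\bar e(\mathcal B),\qquad \sum_{k\in\mathcal B}\omega_k2^{o-\tau_k}r(k)=Y_{\mathcal B}Z^-\bar r(\mathcal B).$$

The bars denote means over $j_1,\dots,j_{\ell-1}$, under $\pi^+$ and $\pi^-$ respectively. Every summand of $e$ or $r$ of level below $\ell$ has mean exactly zero. Therefore

$$\bar e_c=e_c^\circ-\sum_{i\ge\ell}\mu_c^i,\qquad \bar r_c=r_c^\circ-\sum_{i\ge\ell}\nu_c^i,$$

where $e_c^\circ,r_c^\circ\in[0,1]$ are the means of $\sum_{i\ge\ell}e_c^i$ and $\sum_{i\ge\ell}r_c^i$. Both vanish unless $j_\ell\in\{c,c+1\}$. Moreover, $e_c^\circ\ge2^{-O(G_{\ell-1})}$ when $j_\ell=c$, and $r_c^\circ\ge2^{-O(G_{\ell-1})}$ when $j_\ell=c+1$.

*(2) Dominant terms.* If $\mathcal B$ precedes $\mathcal B'$, their contribution to $I_\ell$ is

$$2^{o-o'}Z^+Z^-\,\bar e(\mathcal B)^\top\bar r(\mathcal B')\,Y_{\mathcal B}Y_{\mathcal B'},$$

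and $|\log_2 Z^\pm|=O(G_{\ell-1})$. Their centers are at least $G_\ell$ apart. By (3), the terms containing a factor $\mu$ or $\nu$ thus have coefficients of modulus at most $2^{-50G_\ell+O(G_{\ell-1})}$.

A term $e_c^\circ(\mathcal B)r_c^\circ(\mathcal B')$ requires both indices $j_\ell$ to lie in $\{c,c+1\}$. If the blocks belong to different chains, (2) puts their centers at least $(100-49)G_\ell$ apart, and the same bound holds. Otherwise they are consecutive blocks of one chain. Call such a pair a *link*. We have shown that, on $(\ell-1)$-valid configurations,

$$I_\ell=\sum_{\text{links}}J_{\mathcal B\mathcal B'}Y_{\mathcal B}Y_{\mathcal B'}+S_\ell,$$

where each monomial of the quadratic form $S_\ell$ involves one $\ell$-cell, and

$$2^{-49G_\ell-O(G_{\ell-1})}\le J_{\mathcal B\mathcal B'}\le2^{-G_\ell+O(G_{\ell-1})},\qquad \|S_\ell\|\le2^{-50G_\ell+O(G_{\ell-1})}.$$

*(3) Completing squares.* For each $\ell$-block and $s\in\{1,3\}$, choose blocks of its chains $s$ and $-s$ that share an $(\ell-1)$-cell. Call this pair a *tie*. Put

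$$F_\ell=-\Big[\sum_{\text{links}}\tfrac12J_{\mathcal B\mathcal B'}(Y_{\mathcal B}^2+Y_{\mathcal B'}^2)+2^{-49G_\ell}\sum_{\text{ties}}(Y_{\mathcal B}-Y_{\mathcal B'})^2\Big]_{\ell-1}-[S_\ell]_\ell .$$

On $(\ell-1)$-valid configurations,

$$I_\ell+F_\ell=-\sum_{\text{links}}\tfrac12J_{\mathcal B\mathcal B'}(Y_{\mathcal B}-Y_{\mathcal B'})^2-2^{-49G_\ell}\sum_{\text{ties}}(Y_{\mathcal B}-Y_{\mathcal B'})^2+S_\ell-[S_\ell]_\ell .$$

All squares vanish exactly when the configuration is $\ell$-valid, and then the whole expression is zero. Otherwise one square dominates $2\|S_\ell\|$, and the expression is at most $-2\cdot2^{-50G_\ell}$.

*(4) Summation.* Set $F=\sum_\ell F_\ell$. The distances between cells and the bounds above give

$$\|I_\ell\|+\|F_\ell\|\le2^{-G_\ell+O(G_{\ell-1})}\le2^{-G_\ell/2},$$

so $\|F\|\le1$. If validity first fails at level $\ell$, the lower levels contribute zero, and

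$$I+F\le-2\cdot2^{-50G_\ell}+\sum_{i>\ell}2^{-G_i/2}\le-2^{-50H}.$$

The construction uses polynomially many rational numbers, each of polynomial length. ■

## V. Construction of the plant

### A. Programming through the constraints

The next lemma lets the initial state prescribe which linear equations hold at each sample. Its proof uses McCormick's lower bounds for a product [15], in a recursion related to the polyhedral approximations of [3].

*Lemma 4:* Fix a rational box $\mathcal Z$ with the origin in its interior. Fix finitely many *modes*, each a system of rational affine equations $\Phi(\zeta,\zeta_+)=0$. There is a rational polytope $\Pi$ of pairs $(\eta,\eta_+)$, where $\eta=(\zeta,\lambda)$, that contains the origin in its interior and has the following property.

For any sequence of $T$ modes, one can compute in polynomial time rational vectors $\lambda_0,\dots,\lambda_T=0$, each of $O(T)$ bits. Let $\eta_0,\dots,\eta_T$ be a sequence whose $\lambda$-part starts at $\lambda_0$ and ends at $0$. All its consecutive pairs lie in $\Pi$ if and only if its $\lambda$-part is the computed one and its $\zeta$-part stays in $\mathcal Z$ and obeys the prescribed modes.

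*Proof:* Give $\lambda$ two coordinates $\chi\in[0,\frac13]$ and $\chi'\in[0,1]$ for each mode. Require these bounds and $\zeta\in\mathcal Z$ at both samples. For each mode, write $d=4\chi-\chi_+$ and impose

$$0\le d\le1,\qquad \|\Phi(\zeta,\zeta_+)\|_\infty\le\kappa(1-d),$$
$$16\chi'\ge\chi'_++d+2\max\{0,\ \chi_+-\tfrac13(1-d)\}.\tag{4}$$

Here $\kappa$ is an integer exceeding twice the maximum of $\|\Phi\|_\infty$ on $\mathcal Z^2$. All inequalities are strict at the constant sequence $\zeta=0$, $\chi=\frac16$, $\chi'=\frac12$. We take this point as the origin.

The maximum in (4) is at least $d\big(\chi_+-\frac13(1-d)\big)$. Subtracting $16\chi^2=(d+\chi_+)^2$ gives

$$16(\chi'-\chi^2)\ge(\chi'_+-\chi_+^2)+\tfrac13d(1-d).\tag{5}$$

For $d\in\{0,1\}$, (4) and (5) are equivalent.

Let $d_t=1$ when the mode is prescribed at step $t$, and $d_t=0$ otherwise. Starting from $(\frac16,\frac12)$ at time $T$, define the coordinates backwards by $\chi_t=(d_t+\chi_{t+1})/4$ and equality in (5). They stay within their bounds.

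For any other admissible sequence with the same endpoints, iterating (5) forces every $d_t$ to be binary and every inequality (5) to be tight. Then $d_t=\lfloor4\chi_t\rfloor$, so the sequence is unique. Finally, the inequality on $\Phi$ imposes the mode when $d=1$ and is redundant when $d=0$. ■

### B. Disturbance gains

For each $L$, consider the 63 numbers in $[0,1]$

$$\theta_0^{(L)}=1,\qquad\theta_c^{(L)}=\sum_\ell\mu_c^\ell,\qquad\theta_{31+c}^{(L)}=\sum_\ell\nu_c^\ell .$$

With $H_L=\Lambda^{3L}$, define the polynomial-time computable constants

$$\vartheta_i=\sum_{L\in\{2,4,8,\dots\}}2^{-200H_L}\big\lfloor2^{100H_L}\theta_i^{(L)}\big\rfloor\in[0,1).\tag{6}$$

Fix one such $L$, and let $\vartheta_i^<$ be the sum of the preceding terms. Since $200\Lambda^{3L/2}\le G_0$, it is a multiple of $2^{-G_0}$. Also,

$$\big|2^{100H}(\vartheta_i-\vartheta_i^<)-\theta_i^{(L)}\big|\le2^{-100H}.\tag{7}$$

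Take $\varepsilon=1$ and $w=(w^0,\dots,w^{501})$. Define the *switches* $y_t^i=(w_{t-1}^i+w_{t-1}^0)/2$, for $1\le i\le501$. They are binary at a vertex with $w_{t-1}^0=1$.

One switch is the *product* $y^\times$. The others form two banks, labelled $\pm1$. Each bank contains a *carrier*, a *port* $y^\pm$ and, for each $c=1,\dots,31$:

- four *emitters*, with gains $1,\ -1,\ \vartheta_0,\ -\vartheta_c$;
- four *receivers*, with gains $1,\ -1,\ \vartheta_0,\ -\vartheta_{31+c}$.

Let $(Ey)_c$ and $(Cy)_c$ be the gain-weighted sums of the emitters and of the receivers with index $c$.

Each carrier is *adjacent* to the other switches of its bank at the same time, and to the carrier of its bank at the neighboring times. Put

$$\Gamma(y_{t-1},y_t)=2\sum yy'-y_t^+y_t^-+2y_t^\times(y_t^++y_t^-),$$

where the sum runs over adjacent pairs whose later time is $t$.

### C. Dynamics, weights and constraints

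The state is $x=(a,z,\eta,\eta^-)$, with $z=(z',z'')$. The vector $a_t$ lists all the numbers $w_{t-1}^i$ and $\vartheta_jw_{t-1}^i$. Thus $y_t$, $Ey_t$, $Cy_t$ and $w_{t-1}^0$ are linear functions of $a_t$ with rational coefficients. The other equations are

$$z'_{t+1}=\tfrac12(z'_t+Ey_t),\qquad z''_{t+1}=y_t,\qquad\eta_{t+1}=u_t,\qquad\eta^-_{t+1}=\eta_t .$$

Only $D$ involves the constants (6). The eigenvalues of $A$ are $0$ and $\frac12$. We take $K=0$, and $R$ equal to the identity.

The vector $\eta=(\zeta,\lambda)$ is as in Lemma 4. Its part $\zeta$ consists of $f,\varphi,m\in\mathbb R^{501}$, two scalars $\varphi^0$ and $b$, and seven scalar work registers. Define the quadratic forms

$$\psi(x)=z'^\top Cy+\Gamma(z'',y)+(f+\varphi)^\top y+\varphi^0w^0-m^\top f,$$
$$x^\top Qx=\psi(x)+\kappa_1\big(|z|^2-|z_+|^2\big)+\kappa_2\big(|a|^2+|\eta|^2+|\eta^-|^2\big),$$
$$x^\top Px=\kappa_3\big(|z|^2+|\eta^-|^2+\kappa_4(|a|^2+|\eta|^2)\big).$$

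Here $z_+$ is the successor of $z$, and $|z_+|^2\le\frac12|z|^2+O(|a|^2)$. Choosing large integers $\kappa_1$ and then $\kappa_2$ gives $Q>0$. Choosing $\kappa_4$ and then $\kappa_3\ge\kappa_1$ gives C3. These choices depend neither on $\Lambda$ nor on the dimension of $\lambda$.

For $\mathbf y=(y_1,\dots,y_{N-1})$, with $y_0=0$ and $z_0=0$, put

$$\Psi_0(\mathbf y)=\sum_{s<t}2^{s-t}(Ey_s)^\top Cy_t+\sum_t\Gamma(y_{t-1},y_t)+(\kappa_3-\kappa_1)|z_N|^2 .$$

The partial derivatives of $\Psi_0$ on $\|\mathbf y\|_\infty\le1$ have a bound independent of $N$. Let the integer $\kappa_5$ exceed that bound by at least $300$, and let $\kappa_6=501(2\kappa_5+1)$. The box $\mathcal Z$ bounds $\varphi$ by $\kappa_5$, $\varphi^0$ by $\kappa_6$, and the other entries by $1$.

Let $\Pi$ be given by Lemma 4 for the modes described in the next subsection, and set

$$X=\{x:\|a\|_\infty\le1,\ \|z\|_\infty\le8,\ (\eta^-,\eta)\in\Pi\},\qquad\Omega=\{x\in X:(\eta,0)\in\Pi\}.$$

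Let $U$ be a rational box containing every $\eta$ that occurs in $\Pi$. The bounds on $a$ and $z$ are robustly invariant, so C1 and C2 hold. All three sets contain the origin in their interiors.

### D. The initial state

Fix $L\in\{2,4,8,\dots\}$, a horizon $N\ge3000H$, and a vector $p\in[0,1)^{n(n+1)/2}$ whose entries are multiples of $2^{-4n^3}$.

Place site $k$ in bank $\varsigma_{j_1}$ at time $t_k=\tau_k+1500H$. Declare the following switches *active*, and assign them to $k$.

1) The carrier at all times with $|t-t_k|\le G_0+1$, and the port at time $t_k$.
2) Emitters, chosen as follows for each $c$. Let $\iota=\sum_\ell e_c^\ell(k)\in\{0,1\}$, and write $\vartheta_c^<-\iota\vartheta_0^<=\sum_{i=1}^{G_0}d_i2^{-i}$ with $d_i\in\{0,\pm1\}$. At time $t_k+G_0+1$, activate gain $-\vartheta_c$, and also gain $\vartheta_0$ if $\iota=1$. For each $d_i\ne0$, activate gain $d_i$ at time $t_k+G_0+1-i$.
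3) Receivers, chosen in the same way from $r_c^\ell$ and $\vartheta_{31+c}$, at the times $t_k-G_0-1$ and $t_k-G_0-1+i$.

Also activate the product switch wherever two ports are active together.

For $1\le t<N$, prescribe $\varphi^0_t=\kappa_6$. The entry of $\varphi_t$ is $-\kappa_5$ for an inactive switch and $-3$ for an active product. For any other active switch, it is minus the number of active switches adjacent to it.

Call a binary $\mathbf y$ *coherent* if inactive switches are zero, the switches of each site $k$ share a value $\omega_k$, and each active product equals the product of its ports. The coherent vector of the $L$-valid configuration $\xi$ is $\Xi\hat\xi$, for a zero-one matrix $\Xi$. Each row of $\Xi$ has at most one nonzero entry. By the proof of Lemma 2, each column has at least one.

We prescribe $\mathbf m=\Xi p$, leave $\mathbf f=(f_1,\dots,f_{N-1})$ free, and impose

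$$b_1=\mathbf m^\top\mathbf f.\tag{8}$$

A fixed finite set of modes suffices for this. The switches of one $0$-cell refer to at most three entries of $p$, one for each site and one for the product. Treat each cell as follows.

- Before its time window, reset the work registers. Load the three entries into three registers by steps $r\leftarrow(r+d)/2$, where $d$ runs through the binary digits, least significant first.
- During the window, equate each entry of $m_t$ to zero or to one of these registers. Accumulate the corresponding sums of entries of $f_t$ in three more registers $\Sigma_1,\Sigma_2,\Sigma_3$.
- After the window, run through the digits again in the seventh register, by steps $r\leftarrow(r+d^{(1)}\Sigma_1+d^{(2)}\Sigma_2+d^{(3)}\Sigma_3)/2$. This gives the cell's contribution to $\mathbf m^\top\mathbf f$. Subtract it from $b$.

At other times $m_t=0$, and registers that are not being updated keep their values. The value $b_1$ is free, and we require $\zeta_{-1}=\zeta_0=\zeta_N=\zeta_{N+1}=0$. This gives (8). The gaps before, between and after the windows exceed the $8n^3+10$ steps needed.

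Apply Lemma 4 to the samples $-1,\dots,N+1$, and take $x=(0,0,\eta_0,\eta_{-1})$. This state is rational, has $O(N)$ bits and is computable in polynomial time. The feasible sequences $\mathbf v$ are parametrized affinely by $\mathbf f$. Every $\mathbf f$ with $\|\mathbf f\|_1\le1$ is feasible, because all registers that depend on $\mathbf f$ are bounded by $\|\mathbf f\|_1$.

By convexity, the worst case occurs at a vertex. There $|a_t|^2$ is constant. By the choice of $\kappa_6$, a maximizer has $w_{t-1}^0=1$ for $1\le t<N$. The terms in $\kappa_1$ telescope. With $\Psi(\mathbf y)=\Psi_0(\mathbf y)+\sum_t\varphi_t^\top y_t$, we obtain

$$V_N^*(x,\mathbf v)=c_0+\rho(\mathbf f)-\mathbf m^\top\mathbf f+\max_{\mathbf y\text{ binary}}\{\Psi(\mathbf y)+\mathbf f^\top\mathbf y\}.\tag{9}$$

The constant $c_0$ can be computed to any accuracy in polynomial time. The form $\rho$ is the cost of the registers that depend on $\mathbf f$. It is rational and positive definite, and $\rho(\mathbf f)=O(N\|\mathbf f\|_1^2)$. In particular, the optimal sequence is unique.

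## VI. Standard min-max predictive control: complexity

The next property, proved in Appendix A, transfers Lemma 3 to the plant.

*Property 1:* Let $\alpha=4^{G_0+1}2^{-200H}$. There is $\mathbf f^\circ$ with $\|\mathbf f^\circ\|_1\le2\alpha$ such that

$$\Psi(\mathbf y)+\mathbf f^{\circ\top}\mathbf y\ \begin{cases}=0&\text{if }\mathbf y=\Xi\hat\xi\text{ for some }\xi\in\{0,1\}^n,\\ \le-\alpha2^{-51H}&\text{for every other binary }\mathbf y.\end{cases}$$

The vector $\mathbf f^\circ$ can be approximated within $2^{-r}$ in time polynomial in $N$ and $r$.

Both theorems below concern the single plant of Section V. It has poles $0$ and $\frac12$, positive definite weights, and polytopic constraints with the origin in their interiors, and it satisfies C1–C3. The entries of $D$ are polynomial-time computable reals, and all other data are rational.

*Theorem 1:* Fix $0<\gamma\le1$. Given $N$ and a feasible rational state $x$, it is NP-hard to compute each of the following within $2^{-N^\gamma}$:

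1) the optimal cost $J_N^*(x)$;
2) the control move $K_{MPC}(x)$;
3) the max function $V_N^*(x,\mathbf v)$ at a given feasible rational $\mathbf v$, or any modified max function satisfying C4 with $\sigma\le2^{-N^\gamma}$.

The same holds with entirely rational data if $D$ is part of the input and all other data remain fixed.

A *QP representation* of $V_N^*(x,\cdot)$ expresses it, at every feasible $\mathbf v$, as a minimum over auxiliary variables. The objective is jointly convex and quadratic, and the constraints are linear. Its size is the number of inequalities. An *SDP representation* uses instead the infimum of an affine objective under a linear matrix inequality. Its size is the order of the matrix. In both cases the coefficients may be arbitrary reals depending on $x$ and $N$.

*Theorem 2:* There is $c>0$ such that, for every sufficiently large $N$, there is a feasible state $x$ at which every QP or SDP representation of $V_N^*(x,\cdot)$ has size at least $2^{N^c}$.

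The theorems are proved in Appendices B and C. A list of $r$ disturbance sequences that reproduces the max function gives a QP representation of size $r$. Theorem 2 therefore also limits vertex rejection schemes that preserve the max function on the whole feasible set.

## VII. Conclusions

Unless P = NP, the standard min-max controller cannot be computed exactly in time polynomial in the horizon, even for one stable plant with computable real data and stabilizing terminal conditions. For that plant, no polynomial-time modification of the cost has error $2^{-N^\gamma}$. In this sense the approximation introduced in [1] is unavoidable. Polynomial-size exact QP and SDP representations are excluded unconditionally.

The results concern high accuracy. They do not exclude errors that are inverse polynomial in $N$, which is the regime of the band modification of [1] with logarithmic bandwidth. We also leave open whether hardness holds under C1–C3 for one fixed plant with entirely rational data.

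## VIII. References

[1] T. Alamo, D. Muñoz de la Peña, D. Limon, and E.F. Camacho. Constrained min-max predictive control: a polynomial-time approach. In *Proc. 42nd IEEE Conference on Decision and Control*, 2003.

[2] T. Alamo, D.R. Ramírez, and E.F. Camacho. Efficient implementation of constrained min-max model predictive control with bounded uncertainties: a vertex rejection approach. *Journal of Process Control*, 15, 2005.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

[4] P.J. Campo and M. Morari. Robust model predictive control. In *Proc. American Control Conference*, 1987.

[5] A. Caprara, F. Furini, C. Gentile, L. Liberti, and A. Lodi. Hardness of some optimization problems over correlation polyhedra. arXiv:2605.02896, 2026.

[6] T.S. Cubitt, D. Pérez-García, and M.M. Wolf. Undecidability of the spectral gap. *Nature*, 528, 2015.

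[7] A. Del Pia and A. Khajavirad. Beyond hypergraph acyclicity: limits of tractability for pseudo-Boolean optimization. arXiv:2410.23045, 2024.

[8] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62, 2015.

[9] D. Gottesman and S. Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. arXiv:0905.2419, 2009.

[10] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53, 2015.

[11] J.R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. 47th ACM Symposium on Theory of Computing*, 2015.

[12] J. Löfberg. *Minimax Approaches to Robust Model Predictive Control*. PhD thesis, Linköping University, 2003.

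[13] J. Löfberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930, 2026.

[14] D.Q. Mayne, J.B. Rawlings, C.V. Rao, and P.O.M. Scokaert. Constrained model predictive control: stability and optimality. *Automatica*, 36, 2000.

[15] G.P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming*, 10, 1976.

[16] D. Muñoz de la Peña, T. Alamo, D.R. Ramírez, and E.F. Camacho. Min-max model predictive control as a quadratic program. *IET Control Theory & Applications*, 1, 2007.

[17] I. Pitowsky. Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 50, 1991.

[18] I.G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 17, 1975.

## Appendix

### A. Proof of Property 1

By the choice of $\kappa_5$, turning off an inactive switch increases $\Psi$ by at least $1$.

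Suppose that all inactive switches are off. The terms in $\Gamma$ and $\varphi$ then add up to

$$-\sum_{\text{active adjacent pairs}}(y-y')^2-\sum_{\text{active products}}\big(y^+y^--2y^\times(y^++y^-)+3y^\times\big).$$

The last bracket is Rosenberg's penalty [18]. It is zero when $y^\times=y^+y^-$ and at least $1$ otherwise. The switches of each site are connected by adjacency. Hence the displayed expression is zero for coherent $\mathbf y$ and at most $-1$ otherwise.

Within a $0$-cell, all active receivers precede all active emitters. Different windows are at least $G_1-2G_0-2$ apart, and there are $2^{O(G_0)}$ active switches. The first sum in $\Psi_0$ therefore has modulus at most $2^{-G_1+O(G_0)}$. The last window ends at least $300H-G_0-1$ steps before $N$, so the terminal term has coefficient norm at most $2^{-600H+O(G_0)}$. Together these terms have modulus at most $\frac14$. It follows that $\Psi\le-\frac34$ on every binary vector that is not coherent, including those with an inactive switch on.

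Now let $\mathbf y$ be coherent. The emitters of site $k$ contribute

$$\omega_k\,2^{t_k+G_0+1}\big(\iota(\vartheta_0-\vartheta_0^<)-(\vartheta_c-\vartheta_c^<)\big)$$

to $\sum_s2^s(Ey_s)_c$. By (7), the bracket equals $2^{-100H}\big(e_c(k)+O(2^{-100H})\big)$. Similarly, the receivers of $k$ contribute

$$\omega_k\,2^{-t_k+G_0+1}\,2^{-100H}\big(r_c(k)+O(2^{-100H})\big)$$

to $\sum_t2^{-t}(Cy_t)_c$. Including the terminal term, we get

$$\Psi(\mathbf y)=\alpha\big(I(\omega)+S(\omega)\big)$$

for a quadratic form $S$ with $\|S\|\le2^{-99H}$.

On coherent vectors, a local polynomial is a linear function of the ports and product switches. Let $\mathbf f^\circ$ represent $\alpha(F-[S]_L)$ in this way. Then $\|\mathbf f^\circ\|_1\le2\alpha$, and on coherent vectors

$$\Psi(\mathbf y)+\mathbf f^{\circ\top}\mathbf y=\alpha\big(I+F+S-[S]_L\big).$$

By Lemmas 2 and 3, this is zero when $\omega$ is $L$-valid. Otherwise it is at most $\alpha(-2^{-50H}+2\cdot2^{-99H})\le-\alpha2^{-51H}$. On vectors that are not coherent, the left side is at most $-\frac34+2\alpha$.

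The entries of $\mathbf f^\circ$ are explicit polynomials of degree at most two in the constants (6). This gives the computability statement. ■

### B. Proof of Theorem 1

Take $p$ from Lemma 1, set $N=(3000H)^{\lceil1/\gamma\rceil}$, and build $x$ as in Section V-D. The horizon is polynomial in $n$, and

$$2^{-N^\gamma}\le2^{-3000H},\qquad2^{-H}\le2^{-5n^3},\qquad2^{-200H}\le\alpha\le2^{-199H}.$$

For $L$ large enough in terms of $\gamma$,

$$\rho(\mathbf f)\le\alpha2^{-190H}\quad\text{whenever }\|\mathbf f\|_1\le3\alpha .\tag{10}$$

We first record a consequence of Property 1. Given $h$ with $\|h\|_1\le1$, the structure of $\Xi$ provides $\mathbf h$ with $\Xi^\top\mathbf h=h$ and $\|\mathbf h\|_1\le1$. Put $\mathbf f_h=\mathbf f^\circ+\alpha2^{-51H}\mathbf h$. Then

$$\max_{\mathbf y}\{\Psi(\mathbf y)+\mathbf f_h^\top\mathbf y\}=\alpha2^{-51H}\max_\xi h^\top\hat\xi .\tag{11}$$

Indeed, vectors not of the form $\Xi\hat\xi$ give at most zero, and $\xi=0$ gives zero.

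Let $\mathbf f^*$ be optimal, and define

$$\Delta=\frac{J_N^*(x)-c_0+\mathbf m^\top\mathbf f^\circ}{\alpha},\qquad g=\frac{\Xi^\top(\mathbf f^*-\mathbf f^\circ)}{\alpha}.$$

Restricting the maximum in (9) to the vectors $\Xi\hat\xi$ gives a lower bound on $\Delta$. The feasible choice $\mathbf f^\circ$ and (10) give an upper bound:

$$\max_{p'\in\mathrm{COR}_n}g^\top(p'-p)\ \le\ \Delta\ \le\ 2^{-190H}.\tag{12}$$

Suppose that $\operatorname{slack}(p)\ge2^{-H}$. Then $p$ and $(1+2^{-H})p$ belong to $\mathrm{COR}_n$, so (12) gives

$$\Delta\ge0,\qquad g^\top p\le2^{-189H}.$$

Suppose instead that a normalized facet satisfies $h^\top p\ge h_0+2^{-H}$. Evaluating (9) at $\mathbf f_h$ and using (10) and (11) gives $\Delta\le2^{-190H}-2^{-52H}$. Together with (12) at $p'=0$, this yields

$$\Delta\le-2^{-53H},\qquad g^\top p\ge2^{-53H}.$$

(1) The numbers $c_0$ and $\mathbf m^\top\mathbf f^\circ$ can be computed within $2^{-3000H}$ in polynomial time. An approximation of $J_N^*(x)$ therefore determines $\Delta$ accurately enough to separate the two cases.

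(2) The register $b_1$ is a component of $u_0=K_{MPC}(x)$. By (8), its optimal value is $\mathbf m^\top\mathbf f^\circ+\alpha\,g^\top p$. An approximation of the control move therefore separates the two cases as well.

(3) Take a maximum cut instance, padded with isolated vertices to an admissible $n$, and use $p=0$. The size of the cut $\xi$ is the sum of $\xi_i+\xi_{i'}-2\xi_i\xi_{i'}$ over the edges. It equals $2n^2h^\top\hat\xi$ for some $h$ with $\|h\|_1\le1$.

Round $\mathbf f_h$ to a rational vector within $2^{-3000H}$ in the 1-norm. The rounded vector is feasible, and the maximum in (11) changes by at most that amount. By (9) and (11), the corresponding value of $V_N^*$, known within $2\cdot2^{-3000H}$, determines the maximum cut. This tolerance includes the error allowed by C4.

Finally, truncate (6) after the term $L$ used by the instance. Then $D$ is rational with $O(H)$ bits and (7) still holds, so the proof is unchanged. ■

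### C. Proof of Theorem 2

Take the largest $L\in\{2,4,8,\dots\}$ with $3000\Lambda^{3L}\le N$. Then $N<3000\Lambda^{6L}$, so $n=N^{\Omega(1)}$. Build $x$ with $p=0$, and substitute the affine parametrization of $\mathbf v$ by $\mathbf f$ into the representation.

The represented function is convex and agrees with (9) near $\mathbf f^\circ$. By Property 1, its subdifferential at $\mathbf f^\circ$ is

$$\mathcal D=\nabla\rho(\mathbf f^\circ)+\Xi\,\mathrm{COR}_n .$$

Since $\Xi$ is injective, $\mathcal D$ is affinely isomorphic to $\mathrm{COR}_n$.

Consider a QP representation of size $r$, with objective $q(\mathbf f,s)$ and minimizer $s^\circ$ at $\mathbf f^\circ$. A vector $\mathbf g$ belongs to $\mathcal D$ exactly when $(\mathbf f^\circ,s^\circ)$ minimizes $q-\mathbf g^\top\mathbf f$ over the constraint polyhedron. The Karush–Kuhn–Tucker conditions at this fixed point express $\mathcal D$ as an affine image of a set of multipliers. That set is defined by linear equations and $r$ sign constraints. Fact 2 of Section III gives $r\ge2^{\Omega(n)}$.

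Consider next an SDP representation of size $r$, with affine objective $q$, feasible set $\mathcal S$ and value $V^\circ$ at $\mathbf f^\circ$. Then $\mathbf g\in\mathcal D$ exactly when

$$q(\mathbf f,s)-V^\circ-\mathbf g^\top(\mathbf f-\mathbf f^\circ)\ge0\quad\text{on }\mathcal S.\tag{13}$$

Restrict the matrix inequality to the affine hull of $\mathcal S$, and compress the matrix to its range at a relative interior point. This describes $\mathcal S$ by a strictly feasible inequality $\mathcal M(\mathbf f,s)\succeq0$ of order at most $r$.

By semidefinite duality, (13) holds exactly when its left side equals $\operatorname{tr}(Z\mathcal M)+z_0$ on that affine hull, for some $Z\succeq0$ and $z_0\ge0$. This identity is a system of linear equations in $(\mathbf g,Z,z_0)$. Because $\mathcal D$ is nonempty and bounded, the equations determine $\mathbf g$ as an affine function of $(Z,z_0)$. Thus $\mathcal D$ is an affine image of an affine section of the positive semidefinite cone of order at most $r+1$. Fact 3 gives $r\ge2^{\Omega(n^{2/13})}$.

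In both cases, $r\ge2^{N^c}$ for a fixed $c>0$ and all large $N$. ■
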